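# On classification problems that test for identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Every set $A$ of natural numbers splits a family $L_0,L_1,\dots$ of distinct languages into two classes, according to whether $j\in A$. We ask whether there is a fixed set $A$, a *test*, such that a family is identifiable from texts exactly when this one split is classifiable from texts. We show that the set of 1-bits of Chaitin's $\Omega$ is a test for all uniformly r.e. families. We also characterize all tests. For indexed families they are the limit recursive sets such that neither the set nor its complement has an infinite co-r.e. subset. In contrast, there is an unidentifiable indexed family all of whose r.e. splits are classifiable. For informants, uniformly r.e. families have no test.

## 1 Introduction

In the model of Gold (1967), a machine reads a listing of the elements of a language, called a *text*, and *identifies* the language if its conjectures converge to a grammar for it. Classification, as studied by Wiehagen and Smith (1995) and Smith, Wiehagen and Zeugmann (1997), asks for less. The possible languages are divided into finitely many classes, and the machine need only converge to the name of the right class.

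Smith, Wiehagen and Zeugmann (1997) derived classifiable partitions of the class of all languages from informant learners with a bounded number of mind changes. Jain (2001) proved that their result fails for texts. He also remarked that every infinite identifiable class has both classifiable and unclassifiable splits, and that classifiable classes need not be identifiable. So an arbitrary split says little about identifiability. We ask whether a well chosen split can say everything, and whether the same choice can serve for all families.

The closest earlier results use infinitely many classification problems at once. For learners that need not be computable, a countable class is identifiable iff all its splits are classifiable. This follows from the topological characterizations of de Brecht and Yamamoto (2010) and Baltag, Gierasimczuk and Smets (2016). Karbasi, Montasser, Sous and Velegkas (2025) showed that identification is equivalent to having one procedure that decides in the limit, for every set $G$ given by an oracle, whether $G$ is contained in the input language. In the other direction, Jain, Martin and Stephan (2011) showed that identification is often harder than classifying finite sets of data. An example of Angluin (1980) gives an unidentifiable indexed family in which each single language can be classified against the rest.

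We show that one binary problem suffices. Label $L_j$ with the $j$-th bit of $\Omega$. Then a repetition-free uniformly r.e. family is identifiable iff the label can be found in the limit from text (Theorem 8). Moreover, the labelling extends to a classifiable partition of *all* languages iff the family can be identified, using its own indices, by a learner that converges on every text. Thus partitions of all languages do characterize a criterion of learning from texts, provided that they are not required to separate the family from its complement.

Theorems 11 and 12 determine which sets can replace $\Omega$. Theorem 13 shows that all r.e. splits together do not suffice, and Corollary 15 gives the exact threshold in terms of how often the approximation to a label may change. Recursive splits do suffice if their classifiers share a constant bound on mind changes (Corollary 17). Finally, Theorem 18 reverses the situation found by Jain (2001): our connection holds for texts and fails for informants.

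## 2 Notations and identification criteria

We follow Rogers (1967) for recursion theory. $N$ is the set of natural numbers, $[0,n]=\{0,\dots,n\}$, and $\subset$ is proper inclusion. Sets are identified with their characteristic functions, and finite objects with their codes. $\langle\cdot,\cdot\rangle$ is Cantor's pairing function. $W_k$ is the $k$-th r.e. set, and $W_{k,t}$ is the part enumerated within $t$ steps. $K$ is the halting problem.

A function $f$ is *limit recursive* if it is the pointwise limit of a recursive approximation $f_0,f_1,\dots$, or equivalently if $f$ is recursive in $K$. A set $A$ is *$h$-r.e.* if it has a recursive $\{0,1\}$-valued approximation that changes at most $h(j)$ times on each $j$. A sequence of sets $P_n$ is *uniformly d.r.e.* if $P_n=U_n-V_n$ for uniformly r.e. sets $U_n,V_n$.

$\Omega$ is the halting probability of a universal prefix-free machine (Chaitin (1975)). We identify $\Omega=0.\Omega(0)\Omega(1)\dots$ with the set $\{j\mid\Omega(j)=1\}$. We use only two standard properties of it (see Downey and Hirschfeldt (2010)).

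- **(Ω1)** $\Omega$ is the limit of a recursive, strictly increasing sequence of rationals $q_s$ with $0\le q_s<1$.
- **(Ω2)** If an r.e. sequence of closed rational intervals has finite total length, then only finitely many of them contain $\Omega$. In particular, $\Omega$ is irrational.

A *text* for $X\subseteq N$ is an infinite sequence $T$ over $N\cup\{\#\}$ whose *content*, the set of numbers occurring in it, is $X$. Its first $t$ entries form $T[t]$. We use $\sigma,\tau$ for finite sequences over $N\cup\{\#\}$, and $\preceq$ for the prefix relation. A *machine* $\mathbf M$ is a total recursive map from such sequences to $N\cup\{?\}$. A *mind change* on $T$ is a $t$ with $?\ne\mathbf M(T[t])\ne\mathbf M(T[t+1])$.

A *family* is a sequence $\mathcal L=(L_j)_{j\in N}$ of **pairwise distinct** subsets of $N$. It is an *r.e. family* if the relation $x\in L_j$ is r.e., and an *indexed family* if this relation is recursive. Every infinite indexed family in the usual sense has a repetition-free indexing, and our results apply to each such indexing.

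**Definition 1 (Gold (1967), Osherson, Stob and Weinstein (1986))**

(a) $\mathcal L\in\mathbf{TxtEx}$ iff some machine converges, on every text for any $L_j$, to an $e$ with $W_e=L_j$.

(b) $\mathbf M$ *identifies $\mathcal L$ by indices* iff, for all $j$, it converges to $j$ on every text for $L_j$.

(c) $\mathbf M$ is *confident* iff it converges on all texts.

**Definition 2 (Wiehagen and Smith (1995), Smith, Wiehagen and Zeugmann (1997))** Suppose $\mathcal C_0,\mathcal C_1\subseteq 2^N$ are disjoint. $\mathbf M$ *classifies* $(\mathcal C_0,\mathcal C_1)$ iff, for $b\in\{0,1\}$, it converges to $b$ on every text for a member of $\mathcal C_b$. $\mathbf{TxtCL}$ is the collection of classifiable pairs.

$\mathbf{InfEx}$ and $\mathbf{InfCL}$ are defined in the same way, with texts for $X$ replaced by *informants*, that is, listings of all pairs $(x,X(x))$.

**Definition 3** Suppose $A\subseteq N$.

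(a) The *$A$-split* of $\mathcal L$ is $\mathcal L[A]=(\{L_j\mid j\notin A\},\{L_j\mid j\in A\})$.

(b) $\mathcal L[A]$ is *globally classifiable* iff there is a partition $(\mathcal C_0,\mathcal C_1)\in\mathbf{TxtCL}$ of $2^N$ with $L_j\in\mathcal C_{A(j)}$ for all $j$.

(c) $A$ is a *test* for indexed (respectively, r.e.) families iff, for every such family $\mathcal L$,
$$\mathcal L\in\mathbf{TxtEx}\iff\mathcal L[A]\in\mathbf{TxtCL}.$$

**Definition 4**

(a) (Webb (2022)) $A$ is *bi-$\Pi^0_1$-immune* iff $A$ is not constant on any infinite co-r.e. set.

(b) $A$ is *uniformly bi-d.r.e.-immune* iff, for every uniformly d.r.e. sequence $(P_n)$ such that $A$ is constant on $\bigcup_nP_n$, there is a limit recursive $f$ with $P_n\subseteq[0,f(n)]$ for all $n$.

Clearly (b) implies (a).

## 3 Results

We begin with three lemmas that are standard in substance. Call $\sigma$ *stabilizing* for $\mathbf M$ on $X$ if $\mathrm{content}(\sigma)\subseteq X$ and $\mathbf M(\tau)=\mathbf M(\sigma)$ for all $\tau\succeq\sigma$ with $\mathrm{content}(\tau)\subseteq X$.

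**Lemma 5 (Blum and Blum (1975), Fulk (1990))**

(a) *If $\mathbf M$ converges on all texts for $X$, then it has a stabilizing sequence on $X$. The least one, $\sigma_X$, can be computed in the limit from any text for $X$, by a procedure depending only on $\mathbf M$.*

(b) *If $\sigma$ is stabilizing on $X$ and $\mathrm{content}(\sigma)\subseteq Y\subseteq X$, then $\sigma$ is stabilizing on $Y$, and $\mathbf M$ converges to $\mathbf M(\sigma)$ on some text for $Y$.*

PROOF. If there were no stabilizing sequence, we could build a text for $X$ on which $\mathbf M$ diverges, by alternately forcing a change of output and adding the next element of $X$.

Given $T[t]$, output the least $\sigma\le t$ that meets the definition of stabilizing with $X$ replaced by $\mathrm{content}(T[t])$ and with $\tau$ restricted to $\tau\le t$. For large $t$, $\sigma_X$ qualifies and no smaller sequence does. This proves (a). Part (b) is immediate. ■

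When $\mathbf M$ identifies an r.e. family $\mathcal L$, or classifies a split of it, we write $\sigma_j$ for $\sigma_{L_j}$. Texts for the $L_j$ can be generated uniformly, so $j\mapsto\sigma_j$ is limit recursive.

**Lemma 6** *If an r.e. family $\mathcal L$ is in $\mathbf{TxtEx}$ and $A$ is limit recursive, then $\mathcal L[A]\in\mathbf{TxtCL}$.*

PROOF. Let $\mathbf M$ identify $\mathcal L$. The $\sigma_j$ are distinct, since $\mathbf M(\sigma_j)$ is a grammar for $L_j$. On $T[t]$, find the least $j\le t$ such that the current approximations to $\sigma_j$ and $\sigma_{\mathrm{content}(T)}$ agree, and output $A_t(j)$. Output $0$ if there is no such $j$. On a text for $L_i$, the chosen $j$ converges to $i$. ■

Call $j$ an *$n$-rival* of $i$ if $L_i\cap[0,n]\subseteq L_j\subset L_i$. Part (a) below is a form of the tell-tale theorem of Angluin (1980).

**Lemma 7** *Suppose $\mathcal L$ is an indexed family.*

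(a) *$\mathcal L\in\mathbf{TxtEx}$ iff there is a limit recursive $g$ such that no $i$ has a $g(i)$-rival.*

(b) *For each limit recursive $f$ there is a limit recursive $g$ such that every $g(i)$-rival of $i$ is an $f(i)$-rival of $i$ and is greater than $f(i)$.*

PROOF. (a) Given a learner, let $g(i)$ bound $\mathrm{content}(\sigma_i)$ and apply Lemma 5(b). Conversely, given $g$, output on $T[t]$ the least $i\le t$, if any, with $L_i\cap[0,g_t(i)]\subseteq\mathrm{content}(T[t])\subseteq L_i$. This identifies $\mathcal L$ by indices.

(b) Using $K$, choose $g(i)\ge f(i)$ so that $g(i)\ge\min(L_i-L_j)$ for every $j\le f(i)$ with $L_i-L_j\ne\emptyset$. ■

**Theorem 8** *Suppose $\mathcal L$ is an r.e. family. Then*

(a) *$\mathcal L\in\mathbf{TxtEx}$ iff $\mathcal L[\Omega]\in\mathbf{TxtCL}$;*

(b) *some confident machine identifies $\mathcal L$ by indices iff $\mathcal L[\Omega]$ is globally classifiable.*

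*The same holds with any limit recursive, uniformly bi-d.r.e.-immune set in place of $\Omega$.*

PROOF. The first claim builds on Chaitin's observation that an initial segment of $\Omega$ settles all halting questions with short descriptions.

**Claim 9** *$\Omega$ is uniformly bi-d.r.e.-immune.*

PROOF. Suppose $\Omega$ has the value $b$ on all the sets $P_n=U_n-V_n$. Whenever some $j\ge n$ enters $U_n$ or $V_n$, say at stage $s$, list the real interval $[q_s,q_s+2^{-j}]$. The total length is at most $\sum_j2(j+1)2^{-j}$, which is finite. By (Ω2) there is a $c$ such that, for $j\ge c$, each such stage $s$ satisfies
$$q_s<\Omega-2^{-j}.\tag{1}$$

For a binary string $w$ of length $j\ge c$, let $s(w)$ be the least $s$ with $q_s\ge0.w$, if there is one. Call $w$ *marked* if $s(w)$ exists and $j\in U_{n,s(w)}-V_{n,s(w)}$ for some $n\le j$. The marked strings form an r.e. set. If $s(w)$ exists, then so does $s(v)$ for each prefix $v$ of $w$ of length at least $c$. Hence we can decide which prefixes of a marked string are marked.

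Suppose $w$ consists of the first $j\ge c$ bits of $\Omega$. Then $\Omega-2^{-j}<0.w<\Omega$. So $s(w)$ exists, and by (1) it exceeds every stage at which $j$ enters some $U_n$ or $V_n$ with $n\le j$. Thus $w$ is marked iff $j\in P_0\cup\dots\cup P_j$. In that case the next bit of $\Omega$ is $b$.

Let $Z_k$ be the set of marked strings $w$ that have exactly $k$ marked proper prefixes, each followed in $w$ by $b$. The sets $Z_k$ are uniformly r.e., and each is prefix-free. Every member of $Z_{k+1}$ extends $wb$ for some $w\in Z_k$. Hence $\sum_{w\in Z_k}2^{-|w|}\le2^{-k}$.

Every marked prefix of $\Omega$ lies in some $Z_k$. Applying (Ω2) to the intervals $[0.w,\,0.w+2^{-|w|}]$ for $w\in\bigcup_kZ_k$, we see that $\Omega$ has only finitely many marked prefixes. So there is a $d$ such that $j\notin P_0\cup\dots\cup P_j$ for all $j>d$. Therefore $P_n\subseteq[0,\max(n,d)]$ for all $n$. □

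Now let $A$ be any limit recursive, uniformly bi-d.r.e.-immune set. By (Ω1) and Claim 9, $\Omega$ is such a set.

**Claim 10** *Suppose $\mathbf M$ classifies $\mathcal L[A]$. Then some $\mathbf M'$ identifies $\mathcal L$ by indices, and $\mathbf M'$ is confident if $\mathbf M$ is.*

PROOF. Let $P_\sigma=\{j\mid\sigma\text{ is stabilizing for }\mathbf M\text{ on }L_j\}$. This is the difference of the uniformly r.e. sets
$$\{j\mid\mathrm{content}(\sigma)\subseteq L_j\}\quad\text{and}\quad\{j\mid(\exists\tau\succeq\sigma)[\mathrm{content}(\tau)\subseteq L_j\wedge\mathbf M(\tau)\ne\mathbf M(\sigma)]\}.$$
By Lemma 5(b), $A(j)=\mathbf M(\sigma)$ for all $j\in P_\sigma$. Apply Definition 4(b) once to the $P_\sigma$ with $\mathbf M(\sigma)=0$, and once to those with $\mathbf M(\sigma)=1$. This gives a limit recursive $f$ with $P_\sigma\subseteq[0,f(\sigma)]$ for all $\sigma$. In particular, $j\le f(\sigma_j)$.

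Using $K$, we can compute from $n$ a number $d(n)$ such that the sets $L_j\cap[0,d(n)]$, $j\le n$, are distinct, together with these finite sets.

On a text for $X$, the machine $\mathbf M'$ approximates in turn $\sigma_X$, the number $n=f(\sigma_X)$, the number $d(n)$, the finite sets just mentioned, and $X\cap[0,d(n)]$. Using the current approximations, it outputs the least $j\le n$ with $L_j\cap[0,d(n)]=X\cap[0,d(n)]$, or $0$ if there is none. If $\mathbf M$ converges on all texts for $X$, then all these approximations converge. If $X=L_j$, the final output is $j$. □

Lemma 6 and Claim 10 give (a). A classifier for a partition of $2^N$ is confident, so Claim 10 also gives the right to left direction of (b).

For the other direction, let $\mathbf M$ be confident and identify $\mathcal L$ by indices. Put each $X\subseteq N$ into $\mathcal C_b$, where $b=A(\mathbf M(\sigma_X))$, reading $?$ as $0$. By Lemma 5, $b$ can be computed in the limit from any text for $X$, and $L_j\in\mathcal C_{A(j)}$. ■

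We next determine all tests, beginning with indexed families.

**Theorem 11** *$A$ is a test for indexed families iff $A$ is limit recursive and bi-$\Pi^0_1$-immune.*

PROOF. Suppose $A$ is a test. The family $L_j=\{j\}$ is identifiable, and a classifier for its $A$-split computes $A$ in the limit.

Suppose that $A$ has the constant value $b$ on an infinite co-r.e. set $P=N-W_e$. Fix $i\in P$. Let $L_i=\{\langle0,x\rangle\mid x\in N\}$, and for $j\ne i$ let
$$L_j=\{\langle0,x\rangle\mid x\le j\}\cup\{\langle j+1,s\rangle\mid j\in W_{e,s}\}.$$
This is an indexed family. To classify its $A$-split, output $b$ until some $\langle j+1,s\rangle$ appears, and from then on output $A_t(j)$ at time $t$. For each $n$, every sufficiently large $j\in P$ is an $n$-rival of $i$. So the family is not identifiable, a contradiction.

Conversely, suppose $A$ is limit recursive and bi-$\Pi^0_1$-immune. By Lemma 6, it suffices to show that $\mathcal L\in\mathbf{TxtEx}$ whenever $\mathcal L$ is an indexed family and some $\mathbf M$ classifies $\mathcal L[A]$.

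Let $\gamma_j$ be the least $\sigma$ such that $\mathrm{content}(\sigma)\subseteq L_j$ and $\mathbf M(\tau)=\mathbf M(\sigma)$ for all $\tau\succeq\sigma$ with $\tau\le j$ and $\mathrm{content}(\tau)\subseteq L_j$. Since $\sigma_j$ qualifies, $j\mapsto\gamma_j$ is total recursive. The set
$$P=\{j\mid\gamma_j\text{ is stabilizing for }\mathbf M\text{ on }L_j\}$$
is co-r.e., and $A(j)=\mathbf M(\gamma_j)$ for $j\in P$. Thus $P$ is the union of two co-r.e. sets, on each of which $A$ is constant. Hence $P$ is finite.

Given $i$, use $K$ to find $\sigma_i$. For each $\sigma<\sigma_i$ with content in $L_i$, find a $\tau_\sigma\succeq\sigma$ with content in $L_i$ and $\mathbf M(\tau_\sigma)\ne\mathbf M(\sigma)$. Let $f(i)$ exceed all members of $P$, all numbers occurring in $\sigma_i$ or in some $\tau_\sigma$, and the codes of all the $\tau_\sigma$.

Suppose $j>f(i)$ is an $f(i)$-rival of $i$. By Lemma 5(b), $\sigma_i$ is stabilizing on $L_j$. Each $\sigma<\sigma_i$ either has content not contained in $L_j$, or is ruled out as $\gamma_j$ by $\tau_\sigma$. So $\gamma_j=\sigma_i$ and $j\in P$, contrary to $j>f(i)$. By Lemma 7, $\mathcal L\in\mathbf{TxtEx}$. ■

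Webb (2022, Theorem 3.6.1) constructed a low bi-$\Pi^0_1$-immune set. So a test for indexed families need not compute $K$.

**Theorem 12** *$A$ is a test for r.e. families iff $A$ is limit recursive and uniformly bi-d.r.e.-immune.*

PROOF. Sufficiency is part of Theorem 8. Suppose $A$ is a test for r.e. families. By Theorem 11, $A$ is limit recursive and takes both values on every infinite recursive set.

Let a sequence as in Definition 4(b) be given. Interleave it with one further set for each pair $(i,t)$. This set is initially $\{i\}$, and it becomes empty at the first stage $s\ge t$ with $A_s(i)\ne A_t(i)$, if there is one. It suffices to bound the enlarged sequence. Write it as $P_n=U_n-V_n$, with $V_{n,s}\subseteq U_{n,s}$. It has the following properties.

- There is a recursive $\{0,1\}$-valued $c$ such that $A$ has the value $c(n)$ on $P_n$.
- Every $j$ lies in some $P_n$.
- For all $j$ and $s$ there is an $n$ with $j\in U_{n,s}-V_{n,s}$.

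At stage $s$, give $j$ the digit $0$, $1$ or $2$ in place $n$, according as $j\notin U_{n,s}$, $j\in U_{n,s}-V_{n,s}$ or $j\in V_{n,s}$. Let $w_s(j)$ be the word formed by these digits up to and including the first $1$. It belongs to $\Theta=\{0,2\}^*1$, which we order lexicographically. Digits never decrease, so $w_s(j)$ is nondecreasing in $s$. Since $j$ lies in some $P_n$, it converges to a word $w(j)$.

Put $c(w)=c(|w|-1)$. Then $A(j)=c(w(j))$, and $j\in P_n$ implies $|w(j)|\le n+1$. So it suffices to bound, limit recursively in $w$, the numbers $j$ with $w(j)=w$. We do this for even $j$. For odd $j$, interchange the parities below.

Partition the odd numbers into uniformly recursive infinite sets $R_w$, $w\in\Theta$. Let $i(w)$ be the least $i\in R_w$ with $A(i)=c(w)$. Let $i_s(w)\in R_w$ be a recursive approximation to $i(w)$, and let $k_s(w)$ count its changes up to stage $s$.

Order the set $\Theta\times N$ of *positions* lexicographically. The position of $j$ at stage $s$ is $\pi_s(j)=(w,k_s(w))$, where $w=w_s(j)$ if $j$ is even, and $j\in R_w$ if $j$ is odd. With the same $w$, let
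$$D_{j,s}=\begin{cases}\{0,2,\dots,j\}&\text{if $j$ is even},\\ \{0,2,4,\dots\}&\text{if }j=i_s(w),\\ \{j\}&\text{otherwise,}\end{cases}$$
and
$$L_j^s=\{\langle\pi,x\rangle\mid\pi<\pi_s(j),\ x\in N\}\cup\{\langle\pi_s(j),x\rangle\mid x\in D_{j,s}\}.$$
The position $\pi_s(j)$ is nondecreasing and converges, and $D_{j,s}$ changes only when the position does. So $L^s_j$ is nondecreasing in $s$ and eventually equal to a set $L_j$. The final position of $j$ is the greatest position occurring in $L_j$. Together with the final $D_{j,s}$, it determines $j$. Thus $\mathcal L=(L_j)$ is an r.e. family.

To classify $\mathcal L[A]$, take the greatest position $\pi=(w,k)$ occurring in $T[t]$. If some $\langle\pi,x\rangle$ with $x$ odd has occurred, output $A_t(x)$. Otherwise output $c(w)$.

Since $A$ is a test, some $\mathbf M$ identifies $\mathcal L$. Using $K$, compute from $w$ a bound $f(w)$ on all $x$ such that some $\langle\pi,x\rangle$ occurs in $\sigma_{i(w)}$. Suppose $j\ge f(w)$ is even and $w(j)=w$. Then $j$ and $i(w)$ have the same final position, and $\mathrm{content}(\sigma_{i(w)})\subseteq L_j\subset L_{i(w)}$. By Lemma 5(b), $\mathbf M$ fails on a text for $L_j$. Hence $f$ is the required bound. ■

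The two kinds of test differ. Lachlan (1968) showed that there are r.e. sets $V\subset U$ such that $U-V$ is infinite and every r.e. superset of $N-U$ contains almost all of $N-V$. Then $U-V$ has no infinite co-r.e. subset, so every infinite co-r.e. set has infinitely many members outside $U-V$. Using $K$, define $A$ to be $1$ on $U-V$. For each remaining $j$ in turn, take the least unused $\langle e,b\rangle\le j$ with $b\le1$ and $j\notin W_e$, and put $A(j)=b$, or $A(j)=0$ if there is no such pair. This $A$ is a test for indexed families but not for r.e. families.

No r.e. set is a test, by Theorem 11. The next theorem shows that even all r.e. sets taken together do not suffice.

**Theorem 13** *There exists an indexed family $\mathcal L$ such that*

(a) *$\mathcal L\notin\mathbf{TxtEx}$;*

(b) *for every Boolean combination $A$ of r.e. sets, $\mathcal L[A]$ is globally classifiable, with a constant bound (depending on $A$) on the number of mind changes.*

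PROOF. In this proof a *string* is a finite sequence of natural numbers. We identify strings with numbers by a recursive bijection under which each string is at least as large as each of its entries. The *cone* $[\rho]$ is the set of strings extending $\rho$.

**Claim 14** *There is a co-r.e. set $C$ of strings such that*

(i) *every r.e. set contains either finitely many or all but finitely many members of $C$;*

(ii) *for every string $\alpha$, only finitely many $u\in N$ satisfy $C\cap[\alpha u]\ne\emptyset$;*

(iii) *for every limit recursive $g$, there are $\alpha,\beta\in C$ and $u>g(\alpha)$ with $\beta\in[\alpha u]$.*

PROOF. Property (i) is the one obtained in the maximal set construction of Friedberg (1958). We combine it with (ii) and (iii) by a recursive procedure. Fix uniformly recursive functions $g_k(\cdot,\cdot)$ such that every limit recursive function is $\lim_tg_k(\cdot,t)$ for some $k$. The primitive recursive functions will do.

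A copy of the procedure $Q(k,\rho)$ below can *request* from its caller a string in a specified cone. It is then suspended until the caller *supplies* such a string. To *run* a copy means to execute it up to its next request. A copy may also *discard* strings, and discarding is permanent.

> **Procedure $Q(k,\rho)$.**
>
> 1. Request a string in $[\rho]$, and keep it as $\alpha$.
>
> 2. Start and run a copy of $Q(k+1,\rho0)$, the *main copy*. If its request is for $[\mu]$, start and run a copy of $Q(k+1,\mu)$, the *trial copy*.
>
> 3. For $t=0,1,2,\dots$ do the following.
>
>    (a) If no string $\beta$ is kept yet, or if the entry following $\alpha$ in $\beta$ is at most $g_k(\alpha,t)$, then discard $\beta$ (if any), request a string in $[\alpha u]$ for $u=g_k(\alpha,t)+1$, and keep it as $\beta$.
>
>    (b) Pass the pending request of the trial copy to the caller. Supply the answer to the trial copy and run it.
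>
>    (c) Check whether some undiscarded string $\nu$ supplied to the present trial copy lies in $W_{k,t}$. If so, choose one such $\nu$ and do the following. Discard all other strings supplied to the trial copy, and terminate that copy and all copies below it. Supply $\nu$ to the main copy and run it. If its new request is for $[\mu]$, start and run a new trial copy $Q(k+1,\mu)$.

The construction starts and runs one copy $Q_0$ of $Q(0,\Lambda)$, where $\Lambda$ is the empty string. At stage $s$ it answers the pending request of $Q_0$ with a string that has been neither supplied nor discarded, and runs $Q_0$. It then discards the string $s$ if $s$ has never been supplied. Let $C$ be the set of strings that are never discarded.

Each run is finite. Indeed, a new copy makes a request at once, and any other copy runs its existing main and trial copies at most once each before its next request. So finiteness follows by induction on the height of the finite tree of copies below it. Thus each stage is finite and $C$ is co-r.e.

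Two further facts follow by induction along the construction.

- A copy of $Q(k,\rho)$ requests only subcones of $[\rho]$, and every answer lies in the requested cone. For step 3(c), this holds because the trial copy works inside the cone requested by the main copy.
- A supplied string is handed down until some copy keeps it. As long as it is undiscarded, the unterminated copies to which it has been supplied are its present keeper and the copies above that keeper. Hence a string stays with its keeper, undiscarded, unless the keeper discards it in step 3(a) or is terminated.

Call a copy *permanent* if all its requests are answered. We define permanent copies $Q_k$ of $Q(k,\rho_k)$, beginning with $Q_0$. Let $C_k$ be the set of members of $C$ that are supplied to $Q_k$, so that $C_0=C$. Apart from $\alpha$ and at most one value of $\beta$, every member of $C_k$ is supplied to a trial copy of $Q_k$. There are two cases.

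*Case 1: the check in step 3(c) of $Q_k$ succeeds infinitely often.* Then the main copy is permanent, and we let it be $Q_{k+1}$. Every trial copy is terminated, and any member of $C$ supplied to it is passed to $Q_{k+1}$. So $C_k-C_{k+1}$ is finite, and $C_{k+1}\subseteq W_k$.

*Case 2: otherwise.* Then the last trial copy is permanent, and we let it be $Q_{k+1}$. Earlier trial copies received only finitely many strings, so $C_k-C_{k+1}$ is finite. Also $C_{k+1}\cap W_k=\emptyset$, since otherwise the check would succeed again.

Thus $C-C_k$ is finite for every $k$, and (i) follows. In both cases $\rho_{k+1}\succeq\rho_k0$, so $|\rho_k|\ge k$. Almost all of $C$ lies in $[\rho_k]$, and for $k>|\alpha|$ this cone meets at most one cone $[\alpha u]$. This gives (ii).

Finally, suppose $g=\lim_tg_k(\cdot,t)$. Then $Q_k$ replaces $\beta$ only finitely often. Since $Q_k$ is never terminated, its $\alpha$ and its last $\beta$ belong to $C$. They witness (iii). □

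For each string $\nu$, let
$$L_\nu=\{\langle0,\mu\rangle\mid\mu\not\preceq\nu\}\cup\{\langle\nu+1,s\rangle\mid\nu\text{ is discarded by stage }s\}.$$
This defines an indexed family $\mathcal L$. For $\alpha,\nu\in C$ we have $L_\nu\subseteq L_\alpha$ iff $\alpha\preceq\nu$.

Given a limit recursive $g$, take $\alpha,\beta,u$ as in (iii). Each element of $L_\alpha-L_\beta$ has the form $\langle0,\mu\rangle$ with $\mu\succeq\alpha u$, and hence is at least $u>g(\alpha)$. So $\beta$ is a $g(\alpha)$-rival of $\alpha$. Lemma 7(a) now gives (a).

The property in (b) is preserved by Boolean operations, so let $A=W_k$. By (i), there is a $b$ such that $F=\{\alpha\in C\mid A(\alpha)\ne b\}$ is finite. For $\alpha\in F$, let
$$S_\alpha=\{\langle0,\alpha u\rangle\mid C\cap[\alpha u]\ne\emptyset\},$$
which is finite by (ii). For $\nu\in C$, we have $S_\alpha\subseteq L_\nu\subseteq L_\alpha$ iff $\nu=\alpha$.

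On input $T[t]$, let $X=\mathrm{content}(T[t])$ and $D=\{\nu\mid(\exists s)[\langle\nu+1,s\rangle\in X]\}$.

- If $D\ne\emptyset$, output $1$ if $D$ meets $W_{k,t}$, and $0$ otherwise.
- If $D=\emptyset$, output $1-b$ if $S_\alpha\subseteq X\subseteq L_\alpha$ for some $\alpha\in F$, and $b$ otherwise.

This machine classifies $\mathcal L[A]$. Its output is determined by the conditions $D\ne\emptyset$, $D\cap W_{k,t}\ne\emptyset$, $S_\alpha\subseteq X$ and $X\subseteq L_\alpha$, for $\alpha\in F$. On any text, each condition changes its truth value at most once, and its final value depends only on the content of the text. So the machine classifies a partition of $2^N$ with at most $2\,\mathrm{card}(F)+2$ mind changes. ■

**Corollary 15** *For a nondecreasing recursive function $h$, the following are equivalent.*

(a) *$h$ is unbounded.*

(b) *Some $h$-r.e. set is a test for indexed families.*

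(c) *Every indexed family all of whose $h$-r.e. splits are classifiable is in $\mathbf{TxtEx}$.*

PROOF. Assume (a). Let $r(j)$ be the greatest $n$ with $2^{n+1}\le h(j)$, or $0$ if there is none. Put $A(j)=\Omega(r(j))$. Bit $n$ of $q_s$ changes fewer than $2^{n+1}$ times. Using the true value of $A(j)$ for the finitely many $j$ with $h(j)<2$, we see that $A$ is $h$-r.e.

The function $r$ is recursive, nondecreasing and unbounded, so it maps infinite co-r.e. sets onto infinite co-r.e. sets. By Claim 9, $A$ is therefore bi-$\Pi^0_1$-immune, and Theorem 11 gives (b).

Clearly (b) implies (c). If $h$ is bounded, then every $h$-r.e. set is a Boolean combination of r.e. sets, and (c) fails by Theorem 13. ■

The next result shows that any family as in Theorem 13 must contain arbitrarily long chains.

**Theorem 16** *Suppose $\mathcal L$ is an indexed family whose chains under $\subset$ have bounded length. If $\mathcal L[A]\in\mathbf{TxtCL}$ for every recursive $A$, then $\mathcal L\in\mathbf{TxtEx}$.*

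PROOF. Let the *depth* of $i$ be the greatest $r$ for which there is a chain $L_i\subset L_{i_1}\subset\dots\subset L_{i_r}$. We show by induction on $r$ that there is a limit recursive $g$ such that no $i$ of depth less than $r$ has a $g(i)$-rival. The theorem then follows from Lemma 7(a).

The case $r=0$ is trivial. Suppose $g$ works for $r$. Let $p(j)$ be the least $i<j$, if any, such that
$$L_i\cap[0,g_j(i)]\subseteq L_j\quad\text{and}\quad L_j\cap[0,j]\subseteq L_i.\tag{2}$$
Put $A(j)=1-A(p(j))$ if $p(j)$ exists, and $A(j)=0$ otherwise. Then $A$ is recursive, so some $\mathbf M$ classifies $\mathcal L[A]$.

Using $K$, compute $f(i)$ greater than $i$ and than all numbers in $\sigma_i$. Also make $f(i)$ greater than the following, for each $i'\le i$: the value $g(i')$, a stage from which $g_s(i')$ is constant, and $\min(L_i-L_{i'})$ if this set is nonempty.

Suppose $i$ has depth at most $r$ and has an $f(i)$-rival $j>f(i)$. Then $i$ satisfies (2). If some $i'<i$ also satisfied (2), we would have
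$$L_i\cap[0,f(i)]\subseteq L_j\cap[0,j]\subseteq L_{i'},$$
and so $L_i\subset L_{i'}$. Then $i'$ would have depth less than $r$, and $j$ would be a $g(i')$-rival of $i'$, which is impossible. Hence $p(j)=i$, and $A(j)\ne A(i)$.

But $\sigma_i$ is stabilizing on $L_j$ by Lemma 5(b), so $A(j)=\mathbf M(\sigma_i)=A(i)$. Thus there is no such $j$, and Lemma 7(b) gives a function that works for $r+1$. ■

**Corollary 17** *Suppose $m\in N$, and every recursive split of an indexed family $\mathcal L$ is classifiable with at most $m$ mind changes. Then $\mathcal L\in\mathbf{TxtEx}$.*

PROOF. Suppose there is a chain $L_{i_0}\subset\dots\subset L_{i_{m+1}}$, and let $A=\{i_k\mid k\text{ is odd}\}$. Present these languages in turn to a classifier for $\mathcal L[A]$, moving on whenever it gives the correct answer for the current language. This forces $m+1$ mind changes on a text for $L_{i_{m+1}}$. So there is no such chain, and Theorem 16 applies. ■

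In particular, the bound in Theorem 13(b) cannot be made independent of $A$.

Finally, we consider informants. All indexed families are in $\mathbf{InfEx}$, so the case of interest is that of r.e. families.

**Theorem 18** *For every $A\subseteq N$, there is an r.e. family $\mathcal L$ for which exactly one of $\mathcal L\in\mathbf{InfEx}$ and $\mathcal L[A]\in\mathbf{InfCL}$ holds.*

PROOF. If $A$ is not limit recursive, take $L_j=\{j\}$.

Suppose $A$ is limit recursive. There are a value $b$ and a uniformly recursive partition $R_0,R_1,\dots$ of $N$ such that $A$ takes the value $b$ somewhere on each $R_e$. Indeed, if $A$ meets every column $\{\langle e,x\rangle\mid x\in N\}$, use the columns and $b=1$. Otherwise use the rows and $b=0$.

Let $B$ consist of the least $j\in R_e$ with $A(j)=b$, for each $e$. Then $B$ is limit recursive. Let $t_s(j)$ count the stages $s'\le s$ with $B_{s'}(j)=1$, and let
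$$X_j=\{x\mid(\exists s)[x<\langle j,t_s(j)\rangle]\}.$$
If $j\in B$, then $X_j=N$. Otherwise the least nonmember of $X_j$ has the form $\langle j,t\rangle$.

Let $Y_0,Y_1,\dots$ be a uniformly r.e. listing of all r.e. sets without repetition (Friedberg (1958)). For $j\in R_e$, put
$$L_j=\{2x\mid x\in X_j\}\cup\{2y+1\mid y\in Y_e\}.$$
These sets are distinct, so they form an r.e. family.

To classify its $A$-split, output $b$ until the informant reports an even nonmember. From then on output $A_s(j)$ at time $s$, where $2\langle j,t\rangle$ is the least even nonmember reported so far.

The family contains $\{2x\mid x\in N\}\cup\{2y+1\mid y\in Y\}$ for every r.e. set $Y$. So a learner for it would yield a learner for all r.e. sets from informants. There is no such learner (Gold (1967)). ■
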